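# Least-Squares Neural Network (LSNN) Method for Linear Advection-Reaction Equation: The Exact Two-Layer Rate for Refracted Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Choi, and Liu [7] studied the least-squares neural network (LSNN) method for advection-reaction problems with piecewise constant velocity and non-constant jumps. In their experiments, a two-layer network failed on an interface with a single corner. We determine how much such a corner costs. For piecewise constant flows on polyhedral partitions in $\mathbb R^d$, the two-layer method with $n$ ReLU neurons converges in the graph norm at the rate $n^{-1/3}$, for every $d\ge2$. If the flow bends a jump interface, then this rate is exact, with no logarithmic factor and no restriction on the weights, and it is also the exact order of the $L^2$ error of the method. For the activation ReLU$^k$ the exact rate is $n^{-k/(2k+1)}$. On the test problem of [7], a second hidden layer of three neurons improves $n^{-1/3}$ to $O(n^{-1})$.

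## 1. Introduction

A jump in the inflow data of a linear advection-reaction equation travels along the streamlines, and the reaction term changes its height on the way. If the velocity is piecewise constant, the jump interface is flat in each subdomain and is refracted on passing to the next one.

The LSNN method computes such solutions by minimizing a least-squares functional over ReLU neural network (NN) functions. Cai, Chen, and Liu [5] showed that two neurons approximate a constant jump across a hyperplane to any accuracy, and that three layers do the same for a polygonal interface. General interfaces were treated in [6], and non-constant jumps in [7]. These papers regard the additional depth as necessary once the interface is not flat. In particular, [7, §4.4] reports that a two-layer network with 450 neurons fails on an interface made of two segments. Two hidden layers are now known to represent every continuous piecewise linear function [3], so one hidden layer is the exceptional case. To our knowledge, no convergence rate is known for it on these problems.

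General approximation theory does not supply a rate. The solutions have less than half a derivative in $L^2$. The Sobolev estimates of [15] therefore give only exponents below $1/(2d)$ in $L^2$, and do not control the streamline derivative. The variation spaces of [18] for ReLU$^k$, $k\ge1$, contain no discontinuous functions. There are $L^2$ results for ridgelets at a jump across a hyperplane [8] and for deep networks at curved jumps [14], and jumps can be built into the trial functions [19]. Classical lower bounds for individual targets use radial symmetry or count linear pieces [13, 17]. Counting pieces along a streamline gives only $n^{-1}$ here.

This paper finds the exact two-layer rate (Theorem 3.3). For the upper bound, we split the solution into thin bumps that follow the flow, and show that the number of neurons needed for a ReLU approximation of a bump depends only on its volume and the accuracy. For the lower bound, we prove an inverse inequality: a two-layer network with a small streamline derivative cannot have a sharp transition on the surface where the velocity turns. Unlike the Bernstein inequality of [12], it allows arbitrary neurons.

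Section 2 describes the problem and the method. Section 3 states the error estimates, and Section 4 applies them to test problems. Section 5 concludes. The two main proofs are in the appendices.

## 2. Problem formulation and the LSNN method

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded open convex polytope, and let $\Gamma_-$ be the part of $\partial\Omega$ where $\beta\cdot\mathbf n<0$. For bounded $\gamma$, consider

$$
u_\beta+\gamma u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma_- .\tag{2.1}
$$

Here $u$ is absolutely continuous along almost every streamline, and $u_\beta$ is its derivative along $\beta$. We write $\|\cdot\|_0$ and $\|\cdot\|_1$ for the norms of $L^2(\Omega)$ and $H^1(\Omega)$. The graph norm is

$$
\|v\|_\beta=\big(\|v\|_0^2+\|v_\beta\|_0^2\big)^{1/2}.
$$

Let $P\subset\mathbb R^{d-1}$ be an open simplex, and let $0=\tau_0<\tau_1<\dots<\tau_I$ be affine functions on $P$. A *stream tube* is the image of a continuous injective map

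$$
\Phi:\{(p,\tau):p\in P,\ 0\le\tau\le\tau_I(p)\}\to\overline\Omega
$$

with the following properties:

- On each slab $\tau_{i-1}\le\tau\le\tau_i$, the map $\Phi$ equals an invertible affine map $\Phi_i$.
- The base $\tau=0$ and the end $\tau=\tau_I$ are mapped into $\partial\Omega$.
- The field $\beta\circ\Phi$ is a multiple of $\partial_\tau\Phi$, with a factor between two positive constants.

**Assumption 2.1.** Up to null sets, $\Omega$ is a disjoint union of finitely many stream tubes, and $\Gamma_-$ is the disjoint union of their bases. In each tube, $u\circ\Phi$ is continuous and agrees on each slab with a function in $C^\infty(\mathbb R^d)$.

This assumption is in force throughout. It holds, for instance, in the following situation:

- $\Omega$ is divided into convex polytopes, on each of which $\beta$ is a nonzero constant.
- The normal component of $\beta$ has the same sign on both sides of each interior facet, and the cells can be numbered so that the flow passes only from lower to higher numbers.
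- $\gamma$ and $f$ are smooth on each closed cell, and $g$ is smooth on each closed piece of a polyhedral partition of $\Gamma_-$.

Indeed, almost every streamline then avoids the faces of codimension two and meets each cell at most once. The tubes are obtained by grouping the inflow points according to the piece of $g$ and the facets crossed, and triangulating the resulting polytopes.

Let $H$ denote the Heaviside function.

**Definition 2.2.** The solution has a *refracted jump* if there are affine coordinates $(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, centered at a point of $\Omega$, such that near this point

$$
\beta\ \text{is a positive multiple of }(\operatorname{sgn}y,1,0),\qquad u=A+B\,H(x-|y|).\tag{2.2}
$$

Here $A$ and $B$ are continuous on $\mathbb R^d$ and smooth on each closed half-space $\pm y\ge0$, and $B(0)\neq0$.

This is the affine normal form of a jump interface that changes direction on crossing a facet between two subdomains.

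Fix an integer $k\ge1$ and put $\sigma(t)=\max\{t,0\}$. The two-layer NN functions with $n$ neurons are

$$
\mathcal M_n=\Big\{c_0+\sum_{j=1}^nc_j\,\sigma^k(\mathbf w_j\cdot\mathbf x-b_j):\ c_j,b_j\in\mathbb R,\ \mathbf w_j\in\mathbb R^d\Big\}.
$$

The papers [5, 6, 7] use $k=1$. The least-squares functional is

$$
\mathcal L(v)=\|v_\beta+\gamma v-f\|_0^2+\int_{\Gamma_-}|\beta\cdot\mathbf n|\,(v-g)^2\,ds .
$$

Gronwall's inequality and the one-dimensional trace inequality, applied on each streamline and integrated over $P$, give the usual equivalence (cf. [9])

$$
c\,\|u-v\|_\beta^2\le\mathcal L(v)\le C\,\|u-v\|_\beta^2 .\tag{2.3}
$$

Positive constants $c,C$ may depend on $k$, $d$, and the problem, but never on $n$ or $v$. Since a minimizer need not exist, we call $u_n\in\mathcal M_n$ an *LSNN approximation* if $\mathcal L(u_n)\le2\inf_{\mathcal M_n}\mathcal L$.

## 3. Error estimates

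The first estimate allows interfaces with edges and vertices of every codimension. It is proved in Appendix A.

**Theorem 3.1.** For all $n\ge1$,

$$
\inf_{v\in\mathcal M_n}\|u-v\|_\beta\le C\,n^{-k/(2k+1)} .
$$

The second estimate uses only the local form (2.2). It is proved in Appendix B.

**Theorem 3.2.** Suppose that $u$ has a refracted jump. There is $c>0$ such that, for all $n\ge1$, every $v\in\mathcal M_n$ with $\|u-v\|_\beta\le c$ satisfies

$$
\|u-v\|_0\;\|u-v\|_\beta^{1+1/k}\ \ge\ \frac cn .\tag{3.1}
$$

Together they give the main result.

**Theorem 3.3.** Suppose that $u$ has a refracted jump. Then, for all sufficiently large $n$, every LSNN approximation satisfies

$$
c\,n^{-k/(2k+1)}\le\|u-u_n\|_0\le\|u-u_n\|_\beta\le C\,n^{-k/(2k+1)} .
$$

The best graph-norm error over $\mathcal M_n$ has the same order. For ReLU networks this order is $n^{-1/3}$ in every dimension.

*Proof.* The upper bound follows from (2.3) and Theorem 3.1. Inserting it into (3.1) gives

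$$
\|u-u_n\|_0\ge c\,n^{-1}n^{(k+1)/(2k+1)}=c\,n^{-k/(2k+1)}.
$$

By (2.3), $\|u-u_n\|_\beta$ is comparable to the best error. ∎

**Remark 3.4.** For $k=1$ the exponent can be understood as follows. An error $\delta$ permits a transition layer of width $\delta^2$. To bend this layer, a two-layer network needs about $\delta^{-2}$ directions. Their ridge functions extend across the whole domain, where their streamline derivatives must cancel to accuracy $\delta$. This takes about $\delta^{-1}$ neurons per direction, and $\delta^{-3}$ in total.

## 4. Test problems

This section applies the estimates to two problems. It contains no new computations.

### 4.1. A problem with one corner

We take the problem of [7, §4.4], where $\Omega=(0,1)^2$, $\gamma=1$, and $f=0$. The velocity is $(-1,\sqrt2-1)$ for $x_2>x_1$ and $(1-\sqrt2,1)$ for $x_2<x_1$. In the coordinates

$$
x=1-\frac{x_1+x_2}{\sqrt2},\qquad y=\Big(1-\frac1{\sqrt2}\Big)(x_2-x_1),
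$$

the velocity is $(\sqrt2-1)(\operatorname{sgn}y,1)$, and the solution is

$$
u=\big(11-x+|y|-10\,H(x-|y|)\big)\exp\big(\sqrt2\,x_1+\max\{x_1,x_2\}\big).
$$

Assumption 2.1 holds with two tubes, and (2.2) holds on all of $\Omega$. Hence the two-layer ReLU method converges, with error of exact order $n^{-1/3}$.

The relative graph-norm errors reported in [7] are $0.258$ for the structure 2–450–1 and $0.073$ for 2–40–40–1. The next result shows that, asymptotically, the gap between the two depths cannot be removed by better training.

**Proposition 4.1.** Let $k=1$, and let (2.2) hold on all of $\Omega$. Then ReLU NN functions with the structure $d$–$(2n+4)$–3–1 approximate $u$ in the graph norm with error at most $C/n$.

*Proof.* Multiply $A$ and $B$ by a cutoff equal to one on $\Omega$. Lemmas A.1 and A.4 give $A_n,B_n\in\mathcal M_n$ with $\|A-A_n\|_1+\|B-B_n\|_1\le C/n$. The function $\phi=x-|y|$ lies in $\mathcal M_4$ and satisfies $\phi_\beta=0$. With $s=\max_{\overline\Omega}|A_n|$, the function

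$$
v_t=\sigma(A_n+s)-s+\sigma(B_n+t\phi)-\sigma(t\phi)
$$

has the stated structure. We have $|v_t-A_n|\le|B_n|$ and $(v_t-A_n)_\beta=(B_n)_\beta H(B_n+t\phi)$. By dominated convergence, $v_t\to A_n+B_nH(\phi)$ in the graph norm as $t\to\infty$. This limit is within $C/n$ of $u$. ∎

The large $L^2$ error in Theorem 3.3 is caused by the functional, since the same networks can do far better in $L^2$ alone. The following is proved at the end of Appendix A.

**Proposition 4.2.** If $k=1$ and $d=2$, then $\inf_{v\in\mathcal M_n}\|u-v\|_0\le Cn^{-1}(\log n)^{3/2}$ for $n\ge2$.

### 4.2. A problem with a polyhedral interface ($d\ge3$)

Let $\Omega=(-1,1)^d$, $\beta=(\operatorname{sgn}y,1,0)$, $\gamma=1$, and $f=0$. For a compact polytope $Q\subset(-1,1)^{d-1}$ with nonempty interior, take the solution

$$
u=e^{-y}\,\mathbf 1_Q(x-|y|,z).
$$

Each facet of $Q$ that is not parallel to the $x$-axis produces a refracted jump. The ReLU rate is therefore exactly $n^{-1/3}$, whatever $d$ and $Q$ are.

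## 5. Conclusion

For piecewise constant flows, the two-layer LSNN method converges with an exponent that does not depend on the dimension. One refraction of the interface makes this exponent exactly $k/(2k+1)$, and further corners, edges, and vertices affect only the constants. In particular, no power of ReLU reaches the rate $n^{-1/2}$. The results concern the exact functional, and do not account for quadrature, difference quotients, or training.

## Appendix A. The proof of Theorem 3.1

We use the Fourier transform $\hat F(\xi)=\int F(x)e^{-i\xi\cdot x}dx$. Fix $0\le\rho\in C_c^\infty((\tfrac12,2))$ with $\sum_{l\in\mathbb Z}\rho(2^lt)=1$ for $t>0$. Put $\rho_0(t)=1-\sum_{l\ge0}\rho(2^{-l}|t|)$, so that $\rho_0=1$ for $|t|\le\frac12$ and $\rho_0=0$ for $|t|\ge1$. Other notation is local to each appendix.

Let $q=2/(2k+1)$. Define $N(F)$ as the infimum of the numbers $M$ for which there is an expansion $F=\sum_\alpha h_\alpha$ on $\Omega$ with

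$$
h_\alpha\in\mathcal M_{k+2},\qquad\#\{\alpha:\|h_\alpha\|_1>t\}\le Mt^{-q}\quad\text{for all }t>0 .
$$

Since $q<1$, such a series converges absolutely in $H^1(\Omega)$. We have $N(cF)=|c|^qN(F)$. Merging expansions gives $N(\sum F_i)\le\sum N(F_i)$ for every series that converges in $L^2(\Omega)$.

The first lemma is the argument of DeVore and Temlyakov [11].

**Lemma A.1.** $\inf_{v\in\mathcal M_n}\|F-v\|_1\le C\,N(F)^{1/q}n^{-k}$.

*Proof.* Order the terms so that $\|h_\alpha\|_1\le(M/\alpha)^{1/q}$, and keep the first $m$. The norms of the others have a sum $s\le CM^{1/q}m^{1-1/q}$. By Maurey's lemma [16], a series in a Hilbert space whose norms sum to $s$ is within $s/\sqrt m$ of a linear combination of $m$ of its terms. This gives the error $CM^{1/q}m^{-k}$ with $2(k+2)m$ neurons. For $n<2(k+2)$, take $v=0$. ∎

**Lemma A.2.** For a Schwartz function $G$ on $\mathbb R$, let $[G]=\max_{i\le k+1}\sup_t(1+|t|)^{2k+1}|G^{(i)}(t)|$. Then

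$$
N\big(G(\mathbf w\cdot\mathbf x-b)\big)\le C(1+|\mathbf w|)^{q/2}[G]^q .
$$

*Proof.* The cardinal B-spline $S$ of degree $k$ is a combination of $k+2$ translates of $\sigma^k$. Let $Q_l$ be a standard spline quasi-interpolant on $2^{-l}\mathbb Z$. Its coefficient functionals are local and uniformly bounded in the maximum norm, and it reproduces polynomials of degree $k$ [10, Ch. 5]. Write

$$
G=Q_0G+\sum_{l\ge1}(Q_l-Q_{l-1})G=\sum_{l\ge0}\sum_{i\in\mathbb Z}c_{l,i}\,S(2^l\cdot-i).
$$

For $l\ge1$, the functional $c_{l,i}$ is local, bounded, and zero on polynomials of degree $k$. Hence, for all $l\ge0$,

$$
|c_{l,i}|\le C[G]\,2^{-(k+1)l}(1+2^{-l}|i|)^{-2k-1}.
$$

The $q$th power of the $H^1(\mathbb R)$ norm of the term $(l,i)$ is therefore at most $C[G]^q\,2^{-l}(1+2^{-l}|i|)^{-2}$. The number of pairs with $2^{-l}(1+2^{-l}|i|)^{-2}>\epsilon$ is at most

$$
\sum_{1\le 2^l<1/\epsilon}3\,(2^l/\epsilon)^{1/2}\le C/\epsilon .
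$$

Finally, $\|h(\mathbf w\cdot\mathbf x-b)\|_1\le C(1+|\mathbf w|)^{1/2}\|h\|_{H^1(\mathbb R)}$ because $\Omega$ is bounded. ∎

By a *bump* we mean a function $F\circ T$, where $F$ ranges over a bounded subset of $C_c^\infty(\mathbb R^d)$ and $T$ is an affine map whose linear part $T'$ satisfies $\|T'^{-1}\|\le C$. The next lemma discretizes the ridge directions exactly, in the spirit of [8, 15], but on a lattice adapted to the shape of the bump.

**Lemma A.3.** Every bump satisfies

$$
N(F\circ T)\le C\,|\det T'|^{1-q}\,\|T'\|^{3q/2-1}.\tag{A.1}
$$

For $k=1$ the right-hand side is $C|\det T'|^{1/3}$.

*Proof.* We may assume that the support meets $\Omega$. By the singular value decomposition, after a rigid motion and a rotation of $F$, the bump is $F(\lambda x,\Lambda y)$ with $(x,y)\in\mathbb R\times\mathbb R^{d-1}$. Here $\lambda=\|T'\|$, and $\Lambda$ is diagonal with entries in $[c,\lambda]$. Put $\Delta=\det\Lambda$. Both $\Omega$ and the support lie in a ball about the origin whose radius $R$ does not depend on the bump.

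Let $\tilde F$ be the Fourier transform of $F$ in the first variable. In $L^2(\mathbb R^d)$,

$$
F(\lambda x,\Lambda y)=\sum_{l\in\mathbb Z}\frac{2^l}{2\pi}\int\rho(|\xi|)\,\tilde F(2^l\xi,\Lambda y)\,e^{i\xi2^l\lambda x}\,d\xi .
$$

For each $\xi$, expand $y\mapsto\tilde F(2^l\xi,\Lambda y)$ in a Fourier series on the centered cube of side $2\pi R/|\xi|>2R$. On $\Omega$ this gives

$$
F(\lambda x,\Lambda y)=\sum_{l\in\mathbb Z}\ \sum_{\nu\in\mathbb Z^{d-1}}G_{l,\nu}\big(2^l\lambda x+\nu\cdot y/R\big),
$$

where $\zeta_{l,\nu}=(2^l,\Lambda^{-1}\nu/R)$ and

$$
G_{l,\nu}(t)=\frac{2^l}{(2\pi)^dR^{d-1}\Delta}\int\rho(|\xi|)\,|\xi|^{d-1}\hat F(\xi\zeta_{l,\nu})\,e^{i\xi t}\,d\xi .
$$

Integration by parts gives $[G_{l,\nu}]\le C_m2^l\Delta^{-1}(1+|\zeta_{l,\nu}|)^{-m}$ for every $m$. The weight vector $(2^l\lambda,\nu/R)$ has length at most $\lambda|\zeta_{l,\nu}|$. By Lemma A.2,

$$
N(F\circ T)\le C\lambda^{q/2}\Delta^{-q}\sum_{l,\nu}\frac{2^{lq}}{(1+|\zeta_{l,\nu}|)^{2d}}
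\le C\lambda^{q/2}\Delta^{1-q}\sum_l\frac{2^{lq}}{(1+2^l)^{d}} .
$$

The last sum is finite, and $\Delta=|\det T'|/\lambda$. ∎

**Lemma A.4.** Write the variables of $F$ as $(X,Y)\in\mathbb R^{d-1}\times\mathbb R$. Estimate (A.1) remains true if $F$ is continuous, is supported in a fixed ball, and has uniformly bounded derivatives of each order on both sides of $Y=0$, provided that $|\nabla(Y\circ T)|\ge c\|T'\|$.

*Proof.* Lemma A.3 applies to $F(X,0)\rho_0(Y)$. The remainder $F_1$ vanishes on $Y=0$ and equals $\sum_\pm\sum_{l\ge-l_0}F_1\,\rho(\pm2^lY)$ for a fixed $l_0$. After composition with $T$, each term is $2^{-l}$ times a bump with the map $T_l=\operatorname{diag}(\mathrm{Id},2^l)\,T$. We have $|\det T_l'|=2^l|\det T'|$ and $\|T_l'\|\asymp2^l\|T'\|$. The term thus contributes the right-hand side of (A.1) multiplied by

$$
C\,2^{-lq}\,2^{l(1-q)}\,2^{l(3q/2-1)}=C\,2^{-lq/2},
$$

which is summable. ∎

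Now fix a stream tube, and let $p_1,\dots,p_d$ be the barycentric coordinates of $P$. The functions

$$
\Psi_j(p)=\prod_{\nu=1}^d\rho(2^{j_\nu}p_\nu),\qquad j\in\mathbb N_0^d,
$$

form a partition of unity on $P$. Let $u_j$ equal $\Psi_j(p)u$ in the tube and zero elsewhere in $\Omega$. Set

$$
a=\max_\nu j_\nu,\qquad b=\sum_\nu j_\nu-a .
$$

**Lemma A.5.** The support of $\Psi_j$ has measure at most $C2^{-a-b}$, and

$$
N(u_j)\le C\,2^{(1-q/2)a+(1-q)b}.\tag{A.2}
$$

*Proof.* Assume $\Psi_j\ne0$. Since $\sum p_\nu=1$, we have $\min_\nu j_\nu\le\log_2(2d)$. Omit one index at which the minimum is attained, and use the remaining $X_\nu=2^{j_\nu}p_\nu$ as coordinates $X$ on $\mathbb R^{d-1}$. The linear part of $p\mapsto X$ has norm $\asymp2^a$, determinant $\asymp2^{a+b}$ in absolute value, and a bounded inverse. The omitted $X_\nu$ is an affine function of $X$ with bounded coefficients. So, as functions of $X$, the $\Psi_j$ lie in a bounded subset of $C_c^\infty$. This proves the first claim.

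The thickness of slab $i$ is $\tau_i-\tau_{i-1}=\sum_\nu\alpha_\nu p_\nu$, where the $\alpha_\nu\ge0$ are not all zero. Hence, on $\operatorname{supp}\Psi_j$:

- it varies by at most a factor $4$;
- its gradient in $X$ is at most $C$ times its value;
- it is at least $4\varepsilon$, where $\varepsilon=c_02^{-a}$ for a fixed small $c_0$.

On this part of the tube we therefore have

$$
1=\sum_{i=0}^I\rho_0\Big(\frac{\tau-\tau_i}\varepsilon\Big)+\sum_{i=1}^I\sum_{l,l'\ge0}\rho\Big(\frac{\tau-\tau_{i-1}}{2^l\varepsilon}\Big)\rho\Big(\frac{\tau_i-\tau}{2^{l'}\varepsilon}\Big).
$$

We multiply this identity by $u_j$ and estimate the terms.

*Terms inside a slab.* By symmetry, let $l\le l'$. For a nonzero term, $2^{l'}\varepsilon$ is comparable to the thickness, so $l'$ takes a bounded number of values. Use the coordinates $X$ and $Y=(\tau-\tau_{i-1})/(2^l\varepsilon)$, where $(p,\tau)=\Phi_i^{-1}(\mathbf x)$. The last factor becomes

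$$
\rho\big((\tau_i-\tau_{i-1})/(2^{l'}\varepsilon)-2^{l-l'}Y\big),
$$

and its argument is affine with a bounded gradient. The term is thus a bump with $\|T'\|\asymp2^a$ and $|\det T'|\asymp2^{2a+b-l}$. By Lemma A.3 it contributes $2^{-l(1-q)}$ times the right-hand side of (A.2), which is summable in $l$.

*Terms between two slabs, $0<i<I$.* Define the affine coordinates $X$ and $Y=(\tau-\tau_i)/\varepsilon$ through $\Phi_i^{-1}$. Define $X',Y'$ in the same way through $\Phi_{i+1}^{-1}$. The two maps agree on the hyperplane $\tau=\tau_i$, so

$$
X'=X+Y\mathbf e,\qquad Y'=\mu Y .
$$

Here $|\mathbf e|\le C2^a\varepsilon\le C$. The number $\mu$ is independent of $j$, and it is positive because $\Phi$ is injective. The term is continuous, and in the coordinates $(X,Y)$ it has bounded support and is uniformly smooth on both sides of $Y=0$. Lemma A.4 applies with $\|T'\|\asymp2^a$ and $|\det T'|\asymp2^{2a+b}$, and gives the bound in (A.2).

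*Terms at the ends, $i=0$ or $I$.* The hyperplane $Y=0$ contains a relatively open piece of $\partial\Omega$, so it supports the convex set $\Omega$. Continuing the term across this hyperplane by the same smooth formula does not change it in $\Omega$. The result is a bump with the same parameters as in the previous case. ∎

*Proof of Theorem 3.1.* We truncate to a hyperbolic cross, tilted to avoid logarithms as for energy-based sparse grids [4]. For $J\ge0$, let $u^J$ be the sum, over all tubes, of the $u_j$ with

$$
a+\Big(1-\frac1{4k}\Big)b\le J .
$$

At most $d(b+1)^{d-1}$ indices $j$ share given values of $a$ and $b$. Since $1-q/2=kq$ and $1-q=kq(1-\frac1{2k})$, summing (A.2) first over $a$ gives

$$
N(u^J)\le C\,2^{kqJ}\sum_{b\ge0}(b+1)^{d-1}2^{-qb/4}\le C\,2^{kqJ}.
$$

Moreover $u-u^J=\omega u$, where $0\le\omega\le1$ and $\omega$ is constant along streamlines. The set where $\omega\neq0$ has measure at most

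$$
C\sum_{b\ge0}(b+1)^{d-1}2^{-J-b/(4k)}\le C2^{-J}.
$$

As $u$ and $u_\beta$ are bounded, $\|u-u^J\|_\beta\le C2^{-J/2}$. Lemma A.1 and the inequality $\|\cdot\|_\beta\le C\|\cdot\|_1$ now yield

$$
\inf_{v\in\mathcal M_n}\|u-v\|_\beta\le C\big(2^{-J/2}+2^{kJ}n^{-k}\big).
$$

Choose $2^J=n^{2k/(2k+1)}$. ∎

*Proof of Proposition 4.2.* Here $q=2/3$. Define $N_0$ like $N$, with $\|\cdot\|_0$ in place of $\|\cdot\|_1$. Lemma A.1 holds for $N_0$ and $\|\cdot\|_0$. Since

$$
\|h(\mathbf w\cdot\mathbf x-b)\|_0\le C|\mathbf w|^{-1/2}\|h\|_{L^2(\mathbb R)},
$$

Lemma A.2 holds with the factor $|\mathbf w|^{-q/2}$. In Lemma A.3 this factor is at most $(2^l\lambda)^{-q/2}$. The sum over $l$ still converges, so (A.1) gains the factor $\|T'\|^{-q}$, and (A.2) becomes $N_0(u_j)\le C2^{b/3}$.

For $d=2$ we have $b=\min_\nu j_\nu\le2$, so $N_0(u^J)\le C(J+1)$. The $L^2$ error is at most $C(2^{-J/2}+(J+1)^{3/2}/n)$. Choose $2^J=n^2$. ∎

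## Appendix B. The proof of Theorem 3.2

Until the last step we work in the plane. Let $\mathbb B_r$ be the disc of radius $r$ about the origin, and let

$$
[\psi]_M=\max_{|\alpha|\le M}\ \sup_{\mathbf x}\,(1+|\mathbf x|)^M|\partial^\alpha\psi(\mathbf x)|.
$$

The first lemma lets us localize without any bound on the weights.

**Lemma B.1.** There are $C$ and $M$, depending only on $k$, with the following property. Every $v\in\mathcal M_n$ agrees on $\mathbb B_2$ with a function $\bar v$, the sum of an element of $\mathcal M_n$ and a polynomial of degree at most $k$, such that

$$
\Big|\int_{\mathbb R^2}\bar v\,\psi\Big|\le Cn^M\|v\|_{L^1(\mathbb B_3)}[\psi]_M\tag{B.1}
$$

for all Schwartz functions $\psi$.

*Proof.* Write $V=\|v\|_{L^1(\mathbb B_3)}$. The lines meeting $\overline{\mathbb B}_2$ form a compact set. For each of them, a similarity gives coordinates in which the line is $x=0$ and $[-2,2]^2\subset\mathbb B_3$. In this chart, the line $x=t+sy$ has the parameter $p=(t,s)$. Choose finitely many smooth functions $\Theta$ of the line which sum to one on the compact set, each supported in the region $|p|\le\frac14$ of one chart.

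Fix one $\Theta$ and its chart. Modulo polynomials of degree at most $k$, the neurons of $v$ that depend on $x$ are $b_j\sigma^k(x-x_j(y))$, with $x_j(y)=t_j+s_jy$. Thus

$$
\partial_x^{k+1}v(\cdot,y)=k!\sum_jb_j\,\delta_{x_j(y)} .\tag{B.2}
$$

Put $p_j=(t_j,s_j)$ and $v_\Theta=\sum_jb_j\Theta(p_j)\sigma^k(x-x_j(y))$.

It suffices to prove (B.1) for each $v_\Theta$. Indeed, $v-\sum_\Theta v_\Theta$ equals a polynomial of degree at most $k$ on $\mathbb B_2$. Testing against finitely many fixed functions in $C_c^\infty(\mathbb B_2)$ then bounds its coefficients by $Cn^MV$. We take for $\bar v$ this polynomial plus $\sum_\Theta v_\Theta$.

An *$r$-cluster* is a connected component of the graph that joins $i$ and $j$ when $|p_i-p_j|<r$. Its parameters have diameter at most $nr$. Let $S$ be the union of those $\frac1{4n}$-clusters that contain a parameter with $|p_j|\le\frac14$. Then $|p_j|\le\frac12$ for $j\in S$. We claim that

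$$
\Big|\sum_{j\in S}b_je^{i\zeta\cdot p_j}\Big|\le Cn^{3k+4}(1+|\zeta|)^{k+1}V\qquad(\zeta\in\mathbb R^2).\tag{B.3}
$$

Let $r=1/(4n(1+|\zeta|))$ and $h=r/(8n^2)$. The set $S$ is a union of $r$-clusters. If $|p_i-p_j|\ge r$, then the set of $y\in[-1,1]$ with $|x_i(y)-x_j(y)|<h$ has measure at most $8h/r=n^{-2}$. To see this, note that the set is empty unless $|s_i-s_j|\ge r/4$. There are at most $n^2/2$ pairs. Together with Markov's inequality, this gives a set $Y\subset[-1,1]$ of measure at least $1$ such that, for $y\in Y$,

- points $x_j(y)$ from different $r$-clusters are at least $h$ apart, and
- $\|v(\cdot,y)\|_{L^1(-2,2)}\le CV$.

Fix an $r$-cluster $\mathcal C\subset S$ and an index $j_0\in\mathcal C$. Consider the homogeneous polynomials

$$
P_m(\zeta')=\sum_{j\in\mathcal C}b_j\big((p_j-p_{j_0})\cdot\zeta'\big)^m,\qquad m\ge0 .
$$

For $y\in Y$, choose a cutoff $\omega$ that equals one at the points $x_j(y)$, $j\in\mathcal C$, is supported at distance less than $h$ from them, and satisfies $|\omega^{(i)}|\le Ch^{-i}$ for $i\le k+1$. Its support lies in $(-2,2)$ and in $|x-x_{j_0}(y)|\le2nr$. Testing (B.2) against $\omega(x)(x-x_{j_0}(y))^m$ gives

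$$
|P_m(1,y)|\le C(m+1)^{k+1}h^{-k-1}(2nr)^mV\qquad(y\in Y).
$$

By the Remez inequality [2, §5.1], a polynomial of degree at most $m$ that is bounded by $1$ on such a set $Y$ is bounded by $6^m$ on $[-1,1]$. The absolute values of its coefficients then sum to at most $C^m$. Since $2nr|\zeta|\le\frac12$, we obtain $|P_m(\zeta)|\le C^{m+1}h^{-k-1}V$. Hence

$$
\Big|\sum_{j\in\mathcal C}b_je^{i\zeta\cdot p_j}\Big|\le\sum_{m\ge0}\frac{|P_m(\zeta)|}{m!}\le Ch^{-k-1}V .
$$

Summing over at most $n$ clusters proves (B.3).

Finally, $\int v_\Theta\psi=\sum_{j\in S}b_j\varphi(p_j)$, where

$$
\varphi(t,s)=\Theta(t,s)\iint\sigma^k(x)\,\psi(x+t+sy,y)\,dx\,dy .
$$

For $M$ large enough, $\|\varphi\|_{C^{k+4}}\le C[\psi]_M$. Fourier inversion of $\varphi$ and (B.3) give (B.1) for $v_\Theta$. ∎

From now on, a hat denotes the Fourier transform in $x$ only, and

$$
D=\partial_y+\operatorname{sgn}(y)\,\partial_x .
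$$

Fix $\theta\in C_c^\infty(\mathbb B_2)$ with $\theta=1$ on $[-1,1]^2$, and $\chi\in C_c^\infty((-\frac14,\frac14))$ with $\chi(0)=1$. For $\lambda\ge1$, define $\chi_\lambda$ by $\hat\chi_\lambda(\tau)=\hat\chi(\tau)\rho_0(4\tau/\lambda)$. Every Schwartz seminorm of $\chi_\lambda-\chi$ decays faster than any power of $\lambda$. For $h\in L^2(\mathbb R)$, put

$$
\mathcal T_\lambda h(\xi)=\frac1{2\pi}\int\hat\chi_\lambda(\xi-\tau)\,(i\tau)^{k+1}\,\hat h(\tau)\,d\tau .
$$

This is the Fourier transform of $\chi_\lambda h^{(k+1)}$.

The next lemma is the inverse inequality. Its proof uses two familiar facts. An exponential sum with $n$ terms generates Toeplitz matrices of rank at most $n$, as in Prony's method, and a matrix close to the identity has large rank (cf. [1]).

**Lemma B.2.** Let $v\in\mathcal M_n$, $w=\theta v$, $w_0=w(\cdot,0)$, and $\sqrt n\le\lambda\le n$. Then

$$
\frac1\lambda\int_\lambda^{2\lambda}|\mathcal T_\lambda w_0|^2\,d\xi\le Cn^{2k}\iint_{|\tau|\ge\lambda/4}|\widehat{Dw}(\tau,y)|^2\,d\tau\,dy+C\|v\|_{L^1(\mathbb B_3)}^2 .
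$$

*Proof.* Again write $V=\|v\|_{L^1(\mathbb B_3)}$.

*Step 1: an exponential sum.* Choose a Schwartz function $K$ with

$$
\operatorname{supp}\hat K\subset[-\tfrac12,\tfrac12],\qquad K(0)=1,\qquad K(4\pi m)=0\quad(m\in\mathbb Z\setminus\{0\}).
$$

For example, multiply $\sin(t/4)/(t/4)$ by a Schwartz function with spectrum in $[-\frac14,\frac14]$ and value one at zero. Put $K_\pm=\frac12(\pm K-iK')$ and $K_*=\frac i2(K+K'')$. Then

$$
-K_\pm'\pm iK_\pm=K_*,\qquad K_+-K_-=K .\tag{B.4}
$$

For $(\xi,\eta)$ in the range

$$
\lambda/2\le|\xi|\le Cn,\qquad|\eta|\le|\xi|/4,\tag{B.5}
$$

define the Schwartz function

$$
\psi(x,y)=\frac1{2\pi}\int\hat\chi_\lambda(\xi-\tau)\,|\tau|\,K_*(\tau y-\eta)\,e^{-i\tau x}\,d\tau .\tag{B.6}
$$

On the support of the integrand, $\tau$ has the sign of $\xi$ and $|\tau|\ge|\xi|/2$. Integration along a line gives

$$
\int\psi(t+sy,y)\,dy=\chi_\lambda(t)\hat K_*(s)\,e^{-i(\xi t+\eta s)} .
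$$

With $\bar v$ from Lemma B.1, it follows that

$$
G(\xi,\eta):=\langle\partial_x^{k+1}\bar v,\psi\rangle=\sum_{j\le n}c_je^{-i(\xi t_j+\eta s_j)},\tag{B.7}
$$

where $c_j,t_j,s_j$ do not depend on $(\xi,\eta)$.

*Step 2: localization.* Outside $(-1,1)^2$, each derivative of $\psi$ is $O\big(n^{-m}(1+|\mathbf x|)^{-m}\big)$ for every $m$. We check this in two regions, noting that differentiation costs only powers of $n\le\lambda^2$.

For $|y|\ge1$, we have $|\tau y-\eta|\ge\lambda|y|/8$ in (B.6). The rapid decay of $K_*$ gives the decay in $\lambda|y|$, and integration by parts in $\tau$ gives the decay in $x$.

For $|y|\le1\le|x|$, use the equivalent formula

$$
\psi=\frac{i\operatorname{sgn}\xi}{2\pi}\,\partial_x\int\hat K_*(s)\,\chi_\lambda(x-sy)\,e^{-i\xi(x-sy)-i\eta s}\,ds .
$$

Here $|x-sy|\ge|x|/2\ge\frac12$, and at such points $\chi_\lambda=\chi_\lambda-\chi$.

Since $\theta\bar v=w$, applying (B.1) to $(1-\theta)\partial_x^{k+1}\psi$ now gives

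$$
G(\xi,\eta)=\frac1{2\pi}\int\hat\chi_\lambda(\xi-\tau)(i\tau)^{k+1}\!\int\hat w(\tau,y)\,|\tau|K_*(\tau y-\eta)\,dy\,d\tau+O(V/n).
$$

*Step 3: integration along the flow.* By (B.4),

$$
\tau K_*(\tau y-\eta)=(-\partial_y\pm i\tau)\big[K_\pm(\tau y-\eta)\big].
$$

Also $\widehat{Dw}=(\partial_y\pm i\tau)\hat w$ for $\pm y>0$. Integrating by parts on the two half-lines, we obtain

$$
\int\hat w\,\tau K_*(\tau y-\eta)\,dy=\hat w_0(\tau)K(-\eta)+\int\widehat{Dw}(\tau,y)\,K_{\operatorname{sgn}y}(\tau y-\eta)\,dy .
$$

Take $\eta=4\pi m$ with $m\in\mathbb Z$, and call the last integral $r_m(\tau)$. The boundary term vanishes unless $m=0$. Therefore

$$
G(\xi,4\pi m)=\mathbf 1_{\{m=0\}}\operatorname{sgn}(\xi)\,\mathcal T_\lambda w_0(\xi)+R_m(\xi),\tag{B.8}
$$

where, by the Cauchy–Schwarz inequality,

$$
|R_m(\xi)|^2\le C\int|\hat\chi_\lambda(\xi-\tau)|\,|\tau|^{2k+2}|r_m(\tau)|^2\,d\tau+CV^2/n^2.\tag{B.9}
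$$

We have $\int|K_\pm(\tau y-4\pi m)|\,dy\le C/|\tau|$ and $\sum_m|K_\pm(\tau y-4\pi m)|\le C$. Another use of Cauchy–Schwarz gives

$$
|\tau|\sum_m|r_m(\tau)|^2\le C\int|\widehat{Dw}(\tau,y)|^2\,dy .\tag{B.10}
$$

*Step 4: the rank argument.* Let $b=\lceil\lambda/512\rceil$. Let $E$ consist of the first $2n$ nonnegative integers whose residue modulo $17b$ is less than $b$. Then $E\subset[0,34n]$, and every $m\in E-E$ satisfies

$$
|m|<\lambda/512\quad\text{or}\quad|m|>\lambda/32 .
$$

Take $\xi_0\in[\lambda,2\lambda]$ and $\kappa\in[128,256]$, and put $\xi_m=\xi_0+\kappa m$. In the first case $\kappa|m|\le\lambda/2$, and in the second $\kappa|m|\ge4\lambda$. In both cases

$$
\max\{\lambda/2,\,64|m|\}\le|\xi_m|\le C(\lambda+|m|)\le Cn .
$$

So $(\xi_m,4\pi m)$ satisfies (B.5).

By (B.7), the $2n\times2n$ matrix $\big(G(\xi_{i-j},4\pi(i-j))\big)_{i,j\in E}$ has rank at most $n$. By (B.8), it equals $\mathcal T_\lambda w_0(\xi_0)\,\mathrm{Id}+\mathbf R$, where $\mathbf R_{ij}=R_{i-j}(\xi_{i-j})$. Its kernel has dimension at least $n$, and $\mathbf R$ acts there as multiplication by $-\mathcal T_\lambda w_0(\xi_0)$. In terms of the Frobenius norm,

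$$
n\,|\mathcal T_\lambda w_0(\xi_0)|^2\le\|\mathbf R\|_F^2\le2n\sum_{m\in E-E}|R_m(\xi_m)|^2 .\tag{B.11}
$$

*Step 5: averaging.* Let $\xi_0$ and $\kappa$ be independent and uniformly distributed on their intervals. The density of $\xi_m$ is at most $C/(\lambda+|m|)$. For $\xi=\xi_m$, only frequencies with $\lambda/4\le|\tau|\le C(\lambda+|m|)\le Cn$ occur in (B.9). Hence

$$
\mathbb E\,|R_m(\xi_m)|^2\le Cn^{2k}\int_{|\tau|\ge\lambda/4}|\tau|\,|r_m(\tau)|^2\,d\tau+CV^2/n^2 .
$$

Sum over the at most $68n+1$ values of $m$, and apply (B.10) and (B.11). ∎

*Proof of Theorem 3.2.* First let $d=2$. The class $\mathcal M_n$ is invariant under affine changes of variables, so after a dilation (2.2) holds on $\mathbb B_3$. Put

$$
\delta_0=\|u-v\|_{L^2(\mathbb B_3)},\qquad\delta=\delta_0+\|D(u-v)\|_{L^2(\mathbb B_3)} .
$$

We show that $\delta_0\,\delta^{1+1/k}\ge c/n$ when $\delta$ is sufficiently small. In that case $\|v\|_{L^1(\mathbb B_3)}\le C$. The classes $\mathcal M_n$ are nested, so we may assume that $n$ is large.

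Write $w=\theta v=U+e$, with $U=\theta u$ and $e=\theta(v-u)$. Let $U_0$ and $e_0$ be their traces on $y=0$. The function $U_0$ is compactly supported and smooth on both sides of the origin, where it jumps by $B(0)$. Thus $\hat U_0(\tau)=B(0)/(i\tau)+O(\tau^{-2})$, and

$$
\mathcal T_\lambda U_0(\xi)=B(0)(i\xi)^k+O(\lambda^{k-1})\qquad(\lambda\le\xi\le2\lambda).
$$

Integrating $D(e^2)$ along the streamlines gives $\|e_0\|_{L^2}^2\le2\|e\|_{L^2}\|De\|_{L^2}\le C\delta_0\delta$. By Young's inequality,

$$
\Big(\frac1\lambda\int_\lambda^{2\lambda}|\mathcal T_\lambda e_0|^2\,d\xi\Big)^{1/2}\le C\lambda^k(\lambda\delta_0\delta)^{1/2}.
$$

Next, $DU=D(\theta A)+D(\theta B)H(x-|y|)$ is compactly supported and has bounded variation in $x$, uniformly in $y\neq0$. So $|\widehat{DU}(\tau,y)|\le C/|\tau|$, and

$$
\iint_{|\tau|\ge\lambda/4}|\widehat{Dw}|^2\,d\tau\,dy\le C(\delta^2+\lambda^{-1}).
$$

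For $\sqrt n\le\lambda\le n$, Lemma B.2 therefore yields, after division by $\lambda^k$,

$$
|B(0)|\le C\lambda^{-1}+C(\lambda\delta_0\delta)^{1/2}+C\,(n/\lambda)^k\big(\delta+\lambda^{-1/2}\big).\tag{B.12}
$$

With a constant $L\ge1$, choose

$$
\bar\delta=\max\{\delta,\ n^{-k/(2k+1)}\},\qquad\lambda=Ln\bar\delta^{1/k}.
$$

Then $\lambda\ge n^{2k/(2k+1)}\ge\sqrt n$ and $\lambda^{-1/2}\le\bar\delta$. The last term of (B.12) is at most $2CL^{-k}$, and we fix $L$ so that this is at most $|B(0)|/3$. For small $\delta$ and large $n$, we have $\lambda\le n$, and the first term is also at most $|B(0)|/3$. Hence $\lambda\delta_0\delta\ge c$, that is,

$$
n\,\bar\delta^{1/k}\,\delta_0\,\delta\ge c .
$$

If $\bar\delta>\delta$, this inequality and $\delta_0\le\delta$ give $n^{2k/(2k+1)}\delta^2\ge c$. So $\bar\delta\le C\delta$ in either case, and $\delta_0\,\delta^{1+1/k}\ge c/n$. Since $\delta_0\le C\|u-v\|_0$ and $\delta\le C\|u-v\|_\beta$, this proves (3.1) for $d=2$.

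For $d>2$, we may assume that (2.2) holds on $\mathbb B_3\times Z$, where $Z$ is a ball on which $|B(0,0,z)|\ge|B(0)|/2$. Each slice $v(\cdot,\cdot,z)$ is a planar network with $n$ neurons, and $D$ acts within the slices. The planar estimate holds uniformly in $z\in Z$. By Fubini's theorem and Markov's inequality, some slice satisfies both $\delta_0\le C\|u-v\|_0$ and $\delta\le C\|u-v\|_\beta$. The planar estimate on that slice gives (3.1). ∎
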